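# WORST-CASE RATES OF PSEUDOCONTRACTIVE PRODUCTS AND APPLICATIONS TO NONSTATIONARY SPLITTINGS OF SINGULAR M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Bhaya showed that a product of $n-1$ iteration matrices with positive diagonals, induced by weak regular splittings of an irreducible singular M-matrix of order $n$, is pseudocontractive. This paper studies how far that statement can be strengthened. Suppose that the diagonals are bounded below by a fixed positive constant and that each splitting by itself has convergence factor at most $1-\gamma$. For fixed $n$, the worst-case number of nonstationary steps needed to halve the error is shown to be of order $\gamma^{-(n-2+1/(n-1))}$, up to a power of $\log(1/\gamma)$. The upper bound rests on a determinant inequality for matrix products that holds in every norm. Examples show that its exponent is optimal for every number $m\ge n-1$ of factors, and that its bound on the halving time is optimal within a factor $O(n^2)$ when the diagonals are at least $1/2$. The least number of averaged operators with the same fixed points whose product must be pseudocontractive is also determined for every finite-dimensional real normed space.

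**Key words.** pseudocontractions, nonstationary iteration, weak regular splittings, singular M-matrices, averaged operators, lower bounds

**AMS subject classifications.** 15A60, 15B51, 47H09, 65F10

## 1. Introduction

Nonstationary methods for a singular M-system use a different splitting $A=M_k-N_k$ at each step, so their errors are governed by products of the matrices $T_k=M_k^{-1}N_k$. Convergence was proved under contractivity assumptions on these matrices by Bru, Elsner, and Neumann [3] and by Migallón, Penadés, and Szyld [9]. Su and Bhaya [13] dispensed with such assumptions. Their main tool [13, Proposition 3.3] states that, for irreducible $A$, weak regular splittings, and positive diagonals in the $T_k$, any $n-1$ steps strictly reduce the distance to the solution set. It does not say by how much.

The same fact is known in the theory of stochastic matrices, where the count $n-1$ is known to be attained; see [4, 6] and, for recent work on such counts, [7]. The standard quantitative form gives the reduction factor $1-\eta^{n-1}$, where $\eta$ is the smallest positive entry. Singular value estimates can be better, but they require control of the intermediate distributions [12]. Ofir and Morse [10] showed that, for a compact convergent set of stochastic matrices, some finite number of factors contracts any given submultiplicative consensus seminorm.

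In this paper, the products are bounded in terms of the eigenvalues of the individual factors, and examples are constructed that show the limits of such bounds. In section 2 the number of factors needed is identified, for every norm, with the length of a chain of faces of the unit ball. In section 3 a determinant inequality for the norm of a product is proved. In section 4 it is applied to weak regular splittings. If the diagonals are at least $1/2$ and the product of the nonzero eigenvalues of each $M_k^{-1}A$ is at least $\Delta$, then $O(n^2/\Delta)$ steps halve the error. For irreducible $A$ and every $\Delta\le2^{1-n}$, at least $1/(2\Delta)-1$ steps can be necessary. As a by-product, lazy random walks on changing connected undirected graphs forget their starting point in $2^{O(n)}$ steps; the best earlier bound known to us is $n^{O(n)}$.

Section 5 contains the main result. It concerns splittings that each have convergence factor at most $1-\gamma$, with diagonals bounded below and $n$ fixed. The worst-case halving time has the exact exponent $n-2+1/(n-1)$ in $1/\gamma$. Estimates of the form $1-\eta^{n-1}$ cannot give an exponent below $n-1$.

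## 2. Averaged operators and the number of factors

Let $V$ be a real normed space of dimension $d\ge1$ with closed unit ball $B$, and let $X^*\subset V$ be nonempty, closed, and convex. As in [13], an operator $T$ is *pseudocontractive* if $\|Tx-x^*\|\le\|x-x^*\|$ for all $x\in V$, $x^*\in X^*$, and
$$\operatorname{dist}(Tx,X^*)<\operatorname{dist}(x,X^*)\quad\text{for all }x\notin X^*.$$
It is *averaged* if $T=\delta I+(1-\delta)S$, where $0<\delta<1$ and $S$ is 1-Lipschitz. A stochastic matrix with positive diagonal is averaged in the infinity norm.

Let $h$ be the largest number of members of a strictly increasing chain of nonempty proper faces of $B$. Let $h_e$ be the corresponding number for exposed faces. Dimensions increase along a chain, so $h_e\le h\le d$.

**THEOREM 2.1.**

(i) *Every product of $h$ averaged operators, each with fixed point set $X^*$, is pseudocontractive. For $X^*=\{0\}$, the number $h$ cannot be lowered.*

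(ii) *For linear operators and $X^*=\{0\}$, the least such number is $h_e$.*

*Proof.* (i) For a unit vector $x$, let $F(x)$ be the smallest face of $B$ containing $x$. Since $x$ is in the relative interior of this compact set, there is a $t\in(0,1)$ such that
$$\|x-ty\|\le1-t\quad\text{for all }y\in F(x).\tag{2.1}$$

Let $x_k=T_kx_{k-1}$, where $T_k=\delta_kI+(1-\delta_k)S_k$, and suppose that $\operatorname{dist}(x_h,X^*)=\operatorname{dist}(x_0,X^*)>0$. After a translation and a dilation, $0$ is a point of $X^*$ nearest to $x_0$, and $\|x_0\|=1$. Then $\|x_k\|=\operatorname{dist}(x_k,X^*)=1$ for $0\le k\le h$. Both $x_{k-1}$ and $S_kx_{k-1}$ lie in $B$, hence in $F(x_k)$. Thus $F(x_{k-1})\subset F(x_k)$.

Assume that these two faces are equal to $F$, and take $t$ from (2.1) for $x=x_{k-1}$. For $z\in tF$,
$$\|S_kz\|\le t,\qquad\|S_kx_{k-1}-S_kz\|\le1-t.$$
So $S_kx_{k-1}\in F$ is a proper convex combination of $S_kz/t\in B$ and another point of $B$, which gives $S_kz\in tF$. By Brouwer's theorem, $S_k$ has a fixed point in $tF$. This point belongs to $X^*$ and lies within $1-t$ of $x_{k-1}$, a contradiction. The faces $F(x_0),\dots,F(x_h)$ therefore form a strict chain with $h+1$ members, which is impossible.

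For the lower bound, take a chain $F_1\subsetneq\dots\subsetneq F_h$ and points $x_0\in F_1$, $y_k\in F_{k+1}\setminus F_k$. For $1\le k<h$ put $x_k=(x_{k-1}+y_k)/2\in F_{k+1}$ and
$$S_kz=\max\{0,1-\|z-x_{k-1}\|\}\,y_k.$$
This map is 1-Lipschitz and fixes $0$. Any other fixed point would be $ty_k$ with $0<t\le1$ and $\|x_{k-1}-ty_k\|=1-t$, which forces $y_k\in F_k$. Thus $T_k=(I+S_k)/2$ fixes only $0$. It maps $x_{k-1}$ to $x_k$, so $h-1$ factors preserve the norm of $x_0$.

(ii) For a unit vector $x$, let $J(x)$ be the set of linear functionals with $\|f\|=f(x)=1$. Suppose $\|x_{k-1}\|=\|x_k\|=1$. If $f\in J(x_k)$, then $f$ and $f\circ S_k$ belong to $J(x_{k-1})$. If $J(x_k)=J(x_{k-1})$, the map $f\mapsto f\circ S_k$ has a fixed point in this compact convex set, so $1$ is an eigenvalue of $S_k$, which is excluded. Hence $J(x_k)\subsetneq J(x_{k-1})$.

The face $\{y\in B: f(y)=1\text{ for all }f\in J(x_k)\}$ is exposed by any relative interior point of $J(x_k)$. It contains the preceding face, and it contains $x_k$, which the preceding face does not. So $h_e$ factors suffice.

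Conversely, take a longest chain of exposed faces $F_k=\{y\in B:f_k(y)=1\}$, where $\|f_k\|=1$, and points $y_k\in F_{k+1}\setminus F_k$. The map $S_kz=f_k(z)y_k$ has norm $1$ and no eigenvalue $1$, since $f_k(y_k)<1$. The operator $(I+S_k)/2$ maps $F_k$ into $F_{k+1}$. □

*Remark.* Invariant faces are a known tool for studying uniqueness of fixed points of a single nonexpansive map; see Lins [8].

*Example* 1. For a strictly convex norm, $h=1$. If $B\subset\mathbb R^2$ is the convex hull of two distinct discs of equal radius, then $h_e=1$ and $h=2$. Thus nonlinear operators can need more factors than linear ones.

## 3. A determinant inequality

To measure the contraction, we assume that each factor $T$ is the midpoint of two linear maps $T\pm D$ of norm at most $1$. The idea is to write the iterate as a sum of many vectors. A step that loses little norm must greatly enlarge the volume spanned by these vectors, and this cannot happen for long. Volume potentials are familiar from the ellipsoid method; the one used here is a multiple of the volume of a zonotope.

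Fix an alternating $d$-linear form $\omega$ on $V$, scaled so that the maximum of $|\omega|$ over $d$-tuples of unit vectors is $1$. For a finite list $Y$ of vectors, with repetitions allowed, put
$$\mu(Y)=\sum_{y\in Y}\|y\|,\qquad\Phi(Y)=\sum_{y_1,\dots,y_d\in Y}|\omega(y_1,\dots,y_d)|.$$
The second sum is over ordered tuples. Clearly $\Phi(Y)\le\mu(Y)^d$.

**LEMMA 3.1.** *Let $T,D$ be linear maps with $\|T\pm D\|\le1$, and let the vectors of $Y$ have sum $x$. Let $Y'$ consist of $Tx/d$ and, for each $y\in Y$, the two vectors*
$$\tfrac12\left(1-\tfrac1d\right)(T\pm D)y.$$
*Then $Y'$ has sum $Tx$, $\mu(Y')\le\mu(Y)$, and*
$$\|Tx\|\,|\det D|\,\Phi(Y)\le3d^2\bigl(\mu(Y)-\mu(Y')\bigr)\Phi(Y').\tag{3.1}$$

*Proof.* The assertion about the sum is immediate. We have $\|Tx\|\le\|x\|\le\mu(Y)$ and $\mu(Y')\le\|Tx\|/d+(1-1/d)\mu(Y)$. Therefore
$$0\le\mu(Y)-\|Tx\|\le d\bigl(\mu(Y)-\mu(Y')\bigr).\tag{3.2}$$
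Choose a functional $f$ with $\|f\|=1$ and $f(Tx)=\|Tx\|$. From $f(Ty)\pm f(Dy)\le\|y\|$ we get
$$\sum_{y\in Y}|f(Dy)|\le\mu(Y)-\|Tx\|.\tag{3.3}$$

By Cramer's rule, for all $v,z_1,\dots,z_d\in V$,
$$f(v)\,\omega(z_1,\dots,z_d)=\sum_{i=1}^df(z_i)\,\omega(z_1,\dots,z_{i-1},v,z_{i+1},\dots,z_d).$$
Put $v=Tx$ and $z_i=Dy_i$, take absolute values, and sum over all tuples from $Y$. With (3.3), this gives
$$\|Tx\|\,|\det D|\,\Phi(Y)\le d\bigl(\mu(Y)-\|Tx\|\bigr)\Psi,\tag{3.4}$$
where
$$\Psi=\sum_{y_2,\dots,y_d\in Y}|\omega(Tx,Dy_2,\dots,Dy_d)|.$$

In $\Phi(Y')$, retain only the tuples in which the member $Tx/d$ occurs exactly once. It has $d$ possible positions. Since $Dy=\frac12(T+D)y-\frac12(T-D)y$, multilinearity and the triangle inequality yield
$$\Phi(Y')\ge(1-1/d)^{d-1}\Psi\ge\Psi/3,$$
where the power is $1$ if $d=1$. Together with (3.2) and (3.4), this proves (3.1). □

**THEOREM 3.2.** *Let $m\ge d$, and let $T_k,D_k$ be linear maps on $V$ with $\|T_k\pm D_k\|\le1$ for $1\le k\le m$. Let $\Delta$ be the geometric mean of $|\det D_1|,\dots,|\det D_m|$. Then*
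$$1-\|T_m\cdots T_1\|\ge\min\left\{\frac12,\ \left(\frac{m\Delta}{54d^2}\right)^{m/(m-d+1)}\right\}.\tag{3.5}$$

*Proof.* We may assume $\Delta>0$. Let $0<\varepsilon\le1/2$ be any number such that $\|T_m\cdots T_1\|\ge1-\varepsilon$. It suffices to show that
$$\Delta^m\le(54d^2/m)^m\,\varepsilon^{m-d+1}.\tag{3.6}$$
Choose a unit vector $x_0$ for which the iterates $x_k=T_kx_{k-1}$ satisfy $\|x_m\|\ge1-\varepsilon$. Then $\|x_k\|\ge1/2$ for all $k\le m$.

Take unit vectors $b_1,\dots,b_d$ with $|\omega(b_1,\dots,b_d)|=1$, and write $x_0=\sum c_ib_i$. Since $\sum|c_i|\ge1$, we may assume $|c_1|\ge1/d$. Let $Y_0$ consist of $x_0$ and the vectors $\pm\varepsilon b_j/(2d)$, $2\le j\le d$. Its sum is $x_0$, and
$$\mu(Y_0)\le1+\varepsilon,\qquad\Phi(Y_0)\ge\frac{d!}{d}\left(\frac\varepsilon d\right)^{d-1}\ge3^{-d}\varepsilon^{d-1}.$$

Construct $Y_k$ from $Y_{k-1}$ by Lemma 3.1, and put $g_k=\mu(Y_{k-1})-\mu(Y_k)\ge0$. Then
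$$|\det D_k|\,\Phi(Y_{k-1})\le6d^2g_k\,\Phi(Y_k).$$
In particular, every $\Phi(Y_k)$ is positive. Since $\mu(Y_m)\ge\|x_m\|$, we have $\sum g_k\le2\varepsilon$. Also $\Phi(Y_m)\le(3/2)^d$. Multiplying the $m$ inequalities and using the arithmetic-geometric mean inequality, we obtain
$$\Delta^m\le\left(\frac{12d^2\varepsilon}{m}\right)^m\left(\frac92\right)^d\varepsilon^{1-d}.$$
As $d\le m$, (3.6) follows. □

## 4. Weak regular splittings of a singular M-matrix

Let $e$ be the vector of ones, and let $A\ne0$ be a singular M-matrix of order $n$ with $Ae\ge0$. For irreducible $A$, a positive diagonal similarity always gives $Ae=0$, which is the normalization in [13]. A splitting $A=M-N$ is *weak regular* if $M^{-1}\ge0$ and $T=M^{-1}N\ge0$. In this case $Te\le e$, and the fixed point set of $T$ is $X^*=\ker A$.

We use the infinity norm. For a product $P$ of iteration matrices, put
$$\tau(P)=\max_{x\notin X^*}\frac{\operatorname{dist}(Px,X^*)}{\operatorname{dist}(x,X^*)}.$$
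This is the operator norm of $P$ on $\mathbb R^n/X^*$, and $P$ is pseudocontractive exactly when $\tau(P)<1$. The *halving time* of a sequence $T_1,T_2,\dots$ is the least $m$ with $\tau(T_m\cdots T_1)\le1/2$. Finally, let
$$\Delta(T)=\prod_{\lambda\ne1}(1-\lambda)>0,$$
where $\lambda$ runs through the eigenvalues of $T$, with multiplicity.

Throughout, $0<\delta\le1/2$ and $\theta=\delta/(1-\delta)$. Thus $\theta=1$ when $\delta=1/2$.

**THEOREM 4.1.** *Let $d=\operatorname{rank}A$. Let $T_1,T_2,\dots$ be induced by weak regular splittings of $A$, with diagonal entries at least $\delta$ and $\Delta(T_k)\ge\Delta>0$. Then, for $m\ge d$,*
$$1-\tau(T_m\cdots T_1)\ge\min\left\{\frac12,\ \left(\frac{m\theta^d\Delta}{54d^2}\right)^{m/(m-d+1)}\right\}.\tag{4.1}$$
*The halving time is at most $\lceil54d^2/(\theta^d\Delta)\rceil$.*

*Proof.* Put $D_k=\theta(I-T_k)$. The matrices
$$T_k+D_k=\theta I+(1-\theta)T_k,\qquad T_k-D_k=\frac{T_k-\delta I}{1-\delta}$$
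are nonnegative, have row sums at most $1$, and fix $X^*$. They therefore induce maps of norm at most $1$ on the $d$-dimensional space $\mathbb R^n/X^*$.

The eigenvalue $1$ of $T_k$ is semisimple because the powers of $T_k$ are bounded. Hence the map induced by $D_k$ has determinant $\theta^d\Delta(T_k)$, and Theorem 3.2 gives (4.1). This map has norm at most $1$, so $\theta^d\Delta\le1$. Thus $m=\lceil54d^2/(\theta^d\Delta)\rceil$ is at least $d$, and the last assertion follows. □

The case $m=d$ contains [13, Proposition 3.3].

*Assumption.* From now on, $A$ is irreducible, $Ae=0$, and $d=n-1\ge1$.

The iteration matrices are then stochastic, and $\operatorname{dist}(x,X^*)=(\max_ix_i-\min_ix_i)/2$. By the matrix-tree theorem [5],
$$\Delta(T)=W(T):=\sum_{\mathcal A}\ \prod_{(i,j)\in\mathcal A}t_{ij},\tag{4.2}$$
where $\mathcal A$ runs through the $n^d$ rooted trees on the index set, with edges directed toward the root. The polynomial $W$ involves only off-diagonal entries. A stochastic matrix has $W(T)>0$ exactly when its eigenvalue $1$ is simple. The classical quantity $\eta^{n-1}$ is a lower bound for one term of (4.2), whereas Theorem 4.1 uses the whole sum.

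The next proposition converts stochastic examples into splittings of any prescribed $A$. For the general problem of finding a splitting with a given iteration matrix, see [2].

**PROPOSITION 4.2.** *Every stochastic matrix $T$ of order $n$ whose eigenvalue $1$ is simple is induced by a weak regular splitting of $A$.*

*Proof.* Let $\pi$ be the positive vector with $\pi^TA=0$ and $\pi^Te=1$, and let $A^\#$ be the group inverse. For large $t>0$, the matrix
$$Q=(I-T)A^\#+te\pi^T$$
is positive. Since $A^\#A=I-e\pi^T$, we have $QA=I-T$.

Suppose $Qz=0$. Multiplication by a stationary row vector of $T$ gives $\pi^Tz=0$, so $z=Ay$ for some $y$. Then $(I-T)y=0$, so $y$ is a multiple of $e$ and $z=0$. Thus $Q$ is nonsingular, and $M=Q^{-1}$, $N=M-A$ is the required splitting. □

In the examples below, the indices are $0,1,\dots,d$, and row $0$ of every matrix is $(1,0,\dots,0)$. We say that $i$ *reads $j$ with weight $p$* if row $i$ performs the update $x_i\leftarrow(1-p)x_i+px_j$. Each matrix will be triangular after a permutation, with only one diagonal entry equal to $1$, so Proposition 4.2 applies.

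We always take $x(0)=(1,0,\dots,0)^T$ and $x(k)=T_kx(k-1)$. Then $0\le x(k)\le e$, $x_0(k)=1$, and
$$1-\tau(T_m\cdots T_1)\le\min_jx_j(m).\tag{4.3}$$

**THEOREM 4.3.**

(i) *For every $m\ge d$ and $0<\Delta\le2^{-d}$, there are weak regular splittings of $A$ whose iteration matrices have diagonal entries at least $1/2$, satisfy $\Delta(T_k)=\Delta$, and give*
$$1-\tau(T_m\cdots T_1)\le\binom md(2^d\Delta)^{m/(m-d+1)}.$$

(ii) *For every $0<\Delta\le(1-\delta)^d$, there is a periodic sequence of weak regular splittings of $A$ whose iteration matrices have diagonal entries at least $\delta$, satisfy $\Delta(T_k)=\Delta$, and give*
$$1-\tau(T_m\cdots T_1)\le(m+1)\theta^{d-1}\Delta\quad\text{for all }m.$$

*Proof.* (i) Put $s=2^d\Delta$ and $r=m-d+1$. For $1\le j\le d$ and $1\le k\le m$, define
$$c_{jk}=\frac{1+[j=1](r-k)+[j=d](k-d)}{r}\quad\text{if }0\le k-j<r,$$
and $c_{jk}=0$ otherwise. A bracket equals $1$ if its condition holds and $0$ if not. All $c_{jk}$ are nonnegative. For fixed $k$, with $a_+=\max\{a,0\}$,
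$$r\sum_jc_{jk}=\min\{d,k\}-(k-r)_++(r-k)_++(k-d)_+=r.$$
In $T_k$, let $j$ read $j-1$ with weight $p_{jk}=s^{c_{jk}}/2$. Then $\Delta(T_k)=\prod_jp_{jk}=\Delta$.

From $x_j(k)\le x_j(k-1)+p_{jk}x_{j-1}(k-1)$ we get
$$x_d(m)\le\sum_{1\le k_1<\dots<k_d\le m}\ \prod_{j=1}^dp_{jk_j}.$$
In each term, $0\le k_j-j<r$ for all $j$. Consequently
$$\sum_jc_{jk_j}=\frac{r+k_d-k_1}{r}\ge\frac mr.$$
Each term is thus at most $s^{m/r}$, and (4.3) applies.

(ii) Put $p=\Delta/(1-\delta)^{d-1}\le1-\delta$ and $\beta=p\delta^{d-1}=\theta^{d-1}\Delta$. At step $k$, call the index in $\{1,\dots,d\}$ congruent to $k$ modulo $d$ the center. The center reads $0$ with weight $p$. Every other nonzero index reads the center with weight $1-\delta$. Then $\Delta(T_k)=\Delta$.

Let $a_j(k)\in\{0,\dots,d-1\}$ be the residue of $k-j$ modulo $d$. We claim that
$$x_j(k)\le k\beta+p\delta^{a_j(k)},\qquad1\le j\le d.$$
This holds for $k=0$. If it holds for $k-1$, then the center of step $k$ has value at most $k\beta$ before that step and at most $k\beta+p$ after it. For any other $j\ge1$,
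$$x_j(k)\le\delta\bigl((k-1)\beta+p\delta^{a_j(k)-1}\bigr)+(1-\delta)k\beta\le k\beta+p\delta^{a_j(k)}.$$
This proves the claim. Now use (4.3) with the index for which $a_j(m)=d-1$. □

*Remark.* Letting $\Delta\to0$ in (i) shows that the exponent in (4.1), and hence in (3.5), is optimal for every $m\ge d$. By (ii), for $\delta=1/2$ and $\Delta\le2^{-d}$, the worst-case halving time lies between $1/(2\Delta)-1$ and $\lceil54d^2/\Delta\rceil$. The moving center in (ii) is adapted from the dynamic star of Avin, Koucký, and Lotker [1].

The gain from using all terms of (4.2) can be large.

**COROLLARY 4.4.** *Let $T_k=(I+S_k)/2$, where $S_k$ is the transition matrix of the simple random walk on a connected simple undirected graph $G_k$, on a common set of $n\ge2$ vertices. Then the halving time is at most $54n^212^n$.*

*Proof.* Consider one such graph, with degrees $d_v$ and with $\kappa$ spanning trees. By (4.2), $\Delta(T)\ge2^{1-n}\kappa/\prod_vd_v$.

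Order the vertices, and let $d_v^-$ count the earlier neighbors of $v$. Letting each vertex choose one earlier neighbor or none produces $\prod_v(1+d_v^-)$ distinct forests. Each forest extends to a spanning tree, and a tree contains $2^{n-1}$ forests. Hence $\kappa\ge2^{1-n}\prod_v(1+d_v^-)$.

In a random order, $d_v^-$ is uniform on $\{0,\dots,d_v\}$. The mean of $\log(1+d_v^-)$ is therefore $\log((d_v+1)!)/(d_v+1)\ge\log(d_v/3)$. So some order gives $\prod_v(1+d_v^-)\ge3^{-n}\prod_vd_v$, and $\Delta(T)\ge12^{-n}$. Apply Proposition 4.2 and Theorem 4.1. □

Exponential lower bounds for walks and averaging on changing graphs are given in [1, 11]. The estimate through the smallest entry gives only $n^{O(n)}$ here.

## 5. Splittings with a prescribed convergence factor

The *convergence factor* of an iteration matrix is the largest modulus of its eigenvalues other than $1$. For $0<\gamma\le1/2$, consider the weak regular splittings of $A$ whose iteration matrices have diagonal entries at least $\delta$ and convergence factor at most $1-\gamma$. Let $H(\gamma)$ be the supremum of the halving times of all sequences of such splittings.

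**THEOREM 5.1.** *Let $A$ be any irreducible singular M-matrix of order $n\ge2$ with $Ae=0$, and put*
$$a=n-2+\frac1{n-1}.$$
*There are positive constants $c,C$, depending only on $n$ and $\delta$, such that*
$$\frac{c\,\gamma^{-a}}{\log^{\,n-2}(1/\gamma)}\le H(\gamma)\le C\gamma^{-a},\qquad0<\gamma\le\tfrac12.$$
*The lower bound holds for a periodic sequence that uses only $n-1$ different splittings.*

Theorem 4.1 alone gives the exponent $d=n-1$, since $\Delta(T_k)\ge\gamma^d$. The improvement comes from merging consecutive steps.

**LEMMA 5.2.** *Any sequence admitted in the definition of $H(\gamma)$ can be divided into consecutive groups of at most $\lceil\gamma^{-1/d}\rceil$ matrices such that the product $P$ of each group has diagonal entries at least $\delta/2$ and*
$$W(P)\ge(\delta/2)^d\min\{1/(2d),\,n^{-d^2}\}\,\gamma^{d-1}.$$

*Proof.* Put $\alpha_k=\operatorname{tr}(I-T_k)$. The $d$ nonzero eigenvalues of $I-T_k$ have modulus at least $\gamma$, and one has modulus at least $\alpha_k/d$. Thus
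$$W(T_k)\ge\gamma^d,\qquad W(T_k)\ge\gamma^{d-1}\alpha_k/d.\tag{5.1}$$
Close a group as soon as it has $\lceil\gamma^{-1/d}\rceil$ members or the sum of its $\alpha_k$ reaches $1/2$. Sums and products below are over one group.

Let $\nu_k$ be the least diagonal entry of $T_k$, let $O_k$ be its off-diagonal part, and put $O=\sum O_k$. Use $\nu_k\ge\delta$ for the last member and $\nu_k\ge1-\alpha_k$ for the others. This gives $\prod\nu_k\ge\delta/2$. Expanding the product of the inequalities $T_k\ge\nu_kI+O_k$, we obtain
$$P\ge(\delta/2)(I+O).$$
This proves the assertion about the diagonal, and it shows that $W(P)\ge(\delta/2)^dW(O)$.

Suppose first that $\sum\alpha_k\ge1/2$. The polynomial $W$ is homogeneous with nonnegative coefficients, so (5.1) gives
$$W(O)\ge\sum_kW(O_k)\ge\gamma^{d-1}/(2d).$$

Otherwise the group has at least $\gamma^{-1/d}$ members. Let $g_{\mathcal A}$ be the $d$th root of the monomial of the tree $\mathcal A$ in (4.2). By Hölder's inequality, $\sum_kg_{\mathcal A}(O_k)\le g_{\mathcal A}(O)$. Therefore
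$$\gamma^{1-1/d}\le\sum_kW(O_k)^{1/d}\le\sum_{\mathcal A}\sum_kg_{\mathcal A}(O_k)\le n^d\,W(O)^{1/d}.$$
Hence $W(O)\ge n^{-d^2}\gamma^{d-1}$. □

*Proof of Theorem* 5.1. By Proposition 4.2, Theorem 4.1 applies to the group products, with $\delta/2$ in place of $\delta$. Thus $O(\gamma^{1-d})$ groups halve the error. Each has at most $2\gamma^{-1/d}$ members, and $a=d-1+1/d$. This proves the upper bound.

For the lower bound, we may assume that $\gamma$ is small in terms of $n$, since every halving time is at least $1$. Let $R_0$ be the matrix in which each $j\ge1$ reads $j-1$ with weight $\gamma$. If $d=1$, then $\tau(R_0^m)=(1-\gamma)^m$, which suffices. Suppose that $d\ge2$.

For $1\le i\le d-1$, obtain $R_i$ from $R_0$ by replacing two rows:

- $i$ reads $d$ with weight $1/2$;
- $i+1$ reads $i-1$ with weight $\gamma$.

Thus $R_i$ removes $i$ from the chain $0,1,\dots,d$ and draws its value toward that of the last index. Placing $i$ last makes $R_i$ triangular. Each of $R_0,\dots,R_{d-1}$ therefore has diagonal entries at least $1/2$ and convergence factor $1-\gamma$.

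Put
$$L=\lfloor\gamma^{-1/d}\rfloor,\quad K=\lceil d\log_2(1/\gamma)\rceil,\quad\sigma=\gamma^{1-1/d},\quad u=(4+dK)\gamma.$$
For small $\gamma$ we have $u\le\sigma\le1$. One period consists of $L$ steps with $R_0$, followed by $K$ steps with each of $R_1,\dots,R_{d-1}$, in this order.

Let $\ell_i(j)$ be the position of $j$ in the chain of $R_i$. Thus $\ell_0(j)=j$. For $i\ge1$, we have $\ell_i(j)=j$ if $j<i$ and $\ell_i(j)=j-1$ if $j>i$. For $b\ge0$ and $t>0$, let $\mathcal I_i(b,t)$ be the statement
$$x_j\le b+t^{\ell_i(j)}\quad\text{for every }j\text{ in the chain of }R_i.$$
The inequality for $j=0$ always holds. Since
$$(1-\gamma)t^\ell+\gamma t^{\ell-1}\le(t+\gamma)^\ell\qquad(\ell\ge1),$$
one step with $R_i$ takes $\mathcal I_i(b,t)$ to $\mathcal I_i(b,t+\gamma)$.

Suppose that $\mathcal I_0(b,\sigma)$ holds at the start of a period. Initially this is true with $b=0$. After the first $L$ steps, $\mathcal I_0(b,2\sigma)$ holds. For $2\le j\le d$,
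$$(2\sigma)^j=2^j\gamma^{j-j/d}\le(4\gamma)^{j-1}.$$
So $\mathcal I_1(b,4\gamma)$ holds as well.

Now suppose that the $K$ steps with $R_i$ begin with $\mathcal I_i(b',t)$, where $t=(4+(i-1)K)\gamma$. Put $t'=t+K\gamma\le u$. During these steps, $x_d\le b'+(t')^{d-1}$. At their end, therefore,
$$x_i\le2^{-K}+b'+(t')^{d-1}\le2^{-K}+b'+(t')^i.$$
If $i<d-1$, this inequality and $\mathcal I_i(b',t')$ give $\mathcal I_{i+1}(b'+2^{-K},t')$, and the argument continues. After the steps with $R_{d-1}$, we obtain
$$x_j\le b+d2^{-K}+u^j\quad(j<d),\qquad x_d\le b+d2^{-K}+u^{d-1}.$$
Since $d2^{-K}\le d\gamma^d\le u^{d-1}$ and $u\le\sigma$, the period ends with
$$\mathcal I_0(b+2u^{d-1},\sigma)\quad\text{and}\quad x_d\le b+2u^{d-1}.$$

By induction, $x_d\le2qu^{d-1}$ after $q$ periods. For $q=\lfloor u^{1-d}/5\rfloor$, (4.3) shows that $\tau$ still exceeds $1/2$. Since $\tau$ does not increase when factors are appended, the halving time is at least
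$$L\lfloor u^{1-d}/5\rfloor\ge c\,\gamma^{-(d-1+1/d)}\big/\log^{\,d-1}(1/\gamma).\qquad\square$$

*Remark.* The choice of $L$ balances two losses per period. The steps with the full chain lose about $(\gamma L)^d$. The steps with a shortened chain lose about $\gamma^{d-1}$, apart from logarithms. The two cases in Lemma 5.2 correspond to these two losses.

## 6. Conclusions

The number $n-1$ in the proposition of Su and Bhaya is an instance of a face count that is exact in every norm. For linear operators, the amount of contraction is bounded through the determinants of the individual factors, with an optimal exponent for every number of factors from the dimension onward. For weak regular splittings of an irreducible singular M-matrix, with diagonals bounded below and individual convergence factors at most $1-\gamma$, the worst-case halving time has the exponent $n-2+1/(n-1)$.

The logarithmic factor in Theorem 5.1 and the factor $d^2$ in Theorem 4.1 separate the upper and lower bounds. The splittings used for the lower bounds are weak regular but need not be regular, and the worst case over regular splittings of a prescribed matrix is not determined here.
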